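# Ackermann Bounds on the Time Needed to Exploit a Mean-Based Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimizer who repeatedly plays a known game against a mean-based learner, such as Hedge or fictitious play, can sometimes earn more than the Stackelberg value. Deng, Schneider and Sivan (2019) expressed the limiting reward as the value of a control problem, but gave no bound on the number of rounds or phases needed to approach it. We show that both numbers are Ackermannian. If the learner has $n$ actions, none weakly dominated, the optimizer comes within $\varepsilon$ of the limit at a horizon bounded by level $3n$ of the Ackermann hierarchy, evaluated at $O(1/\varepsilon)$. In particular, the limit is computable. Conversely, explicit games with $5k+2$ learner actions require level $k$, against fictitious play and against Hedge with any learning rates. In one $11\times22$ game the limiting reward is $1$ per round, yet no optimizer earns more than $0.999T+1/2$ in $T$ rounds for any $T$ up to a tower of 65,536 twos. In nondegenerate games, by contrast, a horizon polynomial in $1/\varepsilon$ suffices.

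## 1 Introduction

A basic question about learning in games is how much a strategic player can gain from knowing that the opponent runs a learning algorithm. Many standard algorithms are *mean-based*: they rarely play an action whose cumulative payoff is far below the best (Braverman et al., 2018). Deng et al. (2019) described the optimizer's best guarantee against such learners as the value $V$ of a control problem, whose solutions consist of finitely many phases of constant play. This description concerns only the limit of infinitely many rounds. Deng et al. asked whether the control problem can be solved at all, even inefficiently, and conjectured that its solutions have short descriptions.

We ask how many rounds, and how many phases, the optimizer needs to earn $V-\varepsilon$ per round. The answer determines whether the limit says anything about an interaction of realistic length.

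Section 4 gives upper bounds. For every game without weakly dominated learner actions, an Ackermann function of level $3n$ suffices (Theorem 4.1). For nondegenerate games, $O(\varepsilon^{-12n})$ suffices (Theorem 4.2). Section 5 shows that an Ackermann level linear in $n$ is necessary (Theorem 5.1). Thus the horizon has a computable bound in terms of the game and $1/\varepsilon$, but no primitive recursive one.

Both sides come from the fact that past plays cannot be undone. For the upper bounds, we replace a strategy with arbitrarily many phases by a bounded random sample of its blocks. Each junction introduces a small error. The optimizer may be unable to cancel this error and must instead outweigh it, so early blocks have to be far more accurate than late ones. For the lower bound, we force some action counts to grow at an Ackermannian rate during the game while remaining small at its end.

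## 2 Related Work

Braverman et al. (2018) showed that a seller can extract almost all welfare from a mean-based buyer. Deng et al. (2019) treated general bimatrix games. Their control formulation makes the simplifying *spanning assumption* that the optimizer can move the learner's cumulative payoffs in every direction. We keep their assumption of no weakly dominated actions but do not assume spanning. Arunachaleswaran et al. (2024) study the set of all asymptotically achievable outcomes and show, for a class of examples, that it is a polytope. Strategies are also known for structured settings, including contracts (Guruganesh et al., 2024) and first-price auctions (Rubinstein and Zhao, 2024).

Another line of work studies computation at a given horizon. Assos et al. (2024) prove NP-hardness against fictitious play, and Assos et al. (2025) prove NP-hardness of approximation within $\Omega(T)$ against Hedge. Overman (2026) and Su and Vlatakis-Gkaragkounis (2026) give further hardness results. The closest lower bound on the number of rounds that we know is due to Brown et al. (2023), who show that learning a Stackelberg strategy against a mean-based learner with *unknown* payoffs can take exponentially many rounds. Our optimizer knows the game and has unlimited computation.

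On the technical side, Izzo et al. (2025, Lemma 5.3) shorten a string by sampling contiguous blocks and applying the probabilistic method, preserving averages of Lipschitz functions of its prefix histograms. We use this technique in Lemma 4.3, with Maurey's variance estimate (Pisier, 1981). Best responses are discontinuous in the histogram, so we must also control where blocks begin and end. Perturbing a path to break the learner's ties goes back to Deng et al. (2019). Nested counter loops are a classical source of Ackermannian growth in Petri nets (Mayr and Meyer, 1981). Our loops must work even when the optimizer breaks the rules in a positive fraction of rounds.

## 3 Problem Formulation

### 3.1 Mean-Based Learners

The optimizer has $m$ actions and payoff matrix $A\in[-1,1]^{m\times n}$. The learner has $n\ge2$ actions and payoff matrix $B\in[-1,1]^{m\times n}$. They move simultaneously for $T$ rounds, and $x_t\in\mathbb N^m$ counts the optimizer's realized actions in the first $t$ rounds.

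The *scores* at $x$ are $\sigma(x)=B^\top x$, and an action of maximal score is a *leader*. We write $|\cdot|$ for the entrywise $\ell_1$ norm and $\operatorname{sp}(u)=\max_j u_j-\min_j u_j$ for the *spread*. The spread is a seminorm, and $\operatorname{sp}(\sigma(x))\le2|x|$.

A learner is *$\gamma$-mean-based* if, in each round $t$, it gives probability at most $\gamma$ to each action that trails a leader at $x_{t-1}$ by more than $\gamma T$. It is *mean-based* if $\gamma\to0$ as $T\to\infty$. Fictitious play has $\gamma=0$, and Hedge with rate $T^{-1/2}$ has $\gamma=T^{-1/2}\log T$.

Throughout, no learner action is weakly dominated. Equivalently, each is the unique best response to some mixed strategy. We fix an integer *condition number* $H\ge\max(m,n)$ with two properties, where $\sigma_J$ denotes the restriction of $\sigma$ to $J\subseteq[n]$.

- **(H1)** For each $j$ there is a mixed strategy $\alpha^j$ at which $j$ leads all other actions by at least $1/H$.
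- **(H2)** For each nonempty $J$ and each $x\ge0$ there is $h\ge0$ with $\operatorname{sp}(\sigma_J(h-x))=0$ and $|h|\le H\operatorname{sp}(\sigma_J(x))$.

To obtain (H2), work modulo constant vectors. By Carathéodory's theorem, $\sigma_J(x)$ is a nonnegative combination of linearly independent rows of $B$ restricted to $J$, and there are finitely many such families. For rational $B$, a valid $H$ is computable by linear programming and linear algebra.

### 3.2 The Control Problem

A *$J$-plan from $x\ge0$* is a finite sequence of *phases* $(z_l,j_l)\in\mathbb R^m_{\ge0}\times J$ such that $j_l$ maximizes $\sigma_J$ at both $x+\sum_{i<l}z_i$ and $x+\sum_{i\le l}z_i$. Its *profile* is $\Pi=\sum_l z_l\mathbf e_{j_l}^\top$, its *length* is $|\Pi|$, and its *payoff* is $\langle A,\Pi\rangle$. When $J=[n]$ we simply say *plan*.

Plans can be rescaled together with their starting points. Every nondecreasing line segment splits into at most $n$ phases, because the region where an action leads is convex.

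The value $V$ is the supremum of the payoffs of plans from $0$ of length $1$.

**Definition 3.1.** The *exploitation horizon* $T^*(\varepsilon)$ is the least positive integer $\Gamma$ with the following property. For every $T\ge\Gamma$, some sequence of $T$ actions earns at least $(V-\varepsilon)T$ in expectation against every $(1/\Gamma)$-mean-based learner.

Nothing larger than $V$ can be guaranteed against all mean-based learners, with or without spanning (Lemma A.1).

We use the following form of the Ackermann hierarchy, for integers $y\ge0$:
$$U_1(y)=2^y,\qquad U_{k+1}(0)=1,\qquad U_{k+1}(y+1)=U_k(U_{k+1}(y)).$$
Thus $U_2(y)$ is a tower of $y$ twos, and $k\mapsto U_k(3)$ is not bounded by any primitive recursive function.

## 4 Upper Bounds on the Horizon

We first treat arbitrary games.

**Theorem 4.1.** *For every $\varepsilon\in(0,1]$,*
$$T^*(\varepsilon)\le U_{3n}\big(100H+\lceil10/\varepsilon\rceil\big).$$
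*Some plan from $0$ of length $1$, with at most this many phases, has payoff at least $V-\varepsilon$.*

A game is *nondegenerate* if no mixed strategy of the optimizer has more pure best responses than the size of its support. Almost every $B$ has this property.

**Theorem 4.2.** *If the game is nondegenerate, then $T^*(\varepsilon)\le C_B\,\varepsilon^{-12n}$ for all $\varepsilon\in(0,1]$, where $C_B$ depends only on $B$.*

*Proof sketch.* Both proofs first shorten a plan while allowing the scores to jump, and then remove the jumps.

A *rough $J$-plan from $x$* is a sequence $(u_l,z_l,j_l)_{l\le N}$ with $u_l\in\mathbb R^J$ and $z_l\ge0$, such that $j_l$ indexes a largest coordinate of both $u_l$ and $u_l':=u_l+\sigma_J(z_l)$. Its *jumps* are $d_l=\operatorname{sp}(u_l-u'_{l-1})$, where $u_0'=\sigma_J(x)$. If its profile is $\Pi'$, its *$\kappa$-error* against a plan with profile $\Pi$ is
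$$|\Pi'-\Pi|+\sum_{l=1}^N\kappa^{N-l+1}d_l.$$

**Lemma 4.3 (Simulation).** *Let $\kappa\in\{1,2H+1\}$. There are integers $N_k(q)$, for $k,q\ge1$, with the following property. For every $J$-plan from $x\ge0$ with $|J|=k$ and length $L$, some rough $J$-plan from $x$ has at most $N_k(q)$ phases and $\kappa$-error at most $L/q$. Moreover:*

- *if $\kappa=2H+1$, then $N_k(q)\le U_{3k-2}(q+100H)$;*
- *if $\kappa=1$, then $N_k(q)=O_{H,k}(q^{4(k-1)})$.*

To prove the lemma, we cut the plan into pieces, each of which is a single phase or leaves some action far behind. Induction on $k$ handles a bounded number of pieces. If there are many pieces, all the scores nearly tie at many cut points. Blocks between such points are almost closed loops, so they can be sampled, rescaled and concatenated.

In general, removing the jumps amplifies them by a factor $2H+1$ per phase. In a nondegenerate game, they can be removed at a cost independent of the number of phases. Appendix A contains the full proofs. ∎

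**Remarks.** Once the responses $j_l$ are fixed, the best plan solves a linear program. Theorem 4.1 therefore computes $V$ to any accuracy for rational games. This answers the question of Deng et al. (2019) in the sense of approximation, without their spanning assumption. Against Hedge with rate $T^{-1/2}$, Theorem 4.2 gives average reward $V-\widetilde O(T^{-1/(24n)})$.

## 5 An Ackermannian Lower Bound

Call a learner *leader-respecting* if it never gives probability greater than $1/2$ to an action that is not a leader. This includes:

- fictitious play with any tie-breaking rule;
- Hedge with any nonnegative learning rates;
- follow-the-perturbed-leader with i.i.d. continuous noise drawn afresh each round;
- follow-the-regularized-leader with a symmetric strictly convex regularizer.

Each of these gives some leader at least as much probability as any non-leader.

For $k\ge2$, the game $G_k$ has optimizer actions $a_0,\dots,a_k,\ g_0,\dots,g_k,\ g_*$. Denote their counts by $c_0,\dots,c_k,\ r_0,\dots,r_k,\ p$. We define $B$ through the scores below, where $1\le\ell\le k$, and divide by $k+2$ to normalize.

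| Learner action | Score |
|---|---|
| $b_0$ | $0$ |
| $b_*$ | $2p-r_0$ |
| $b_\ell$ | $2p-r_0+\sum_{i=0}^{\ell-1}(p-r_i)$ |
| $b_{0,\ell}^\pm$ | $\pm(c_\ell-c_0)-r_\ell$ |
| $b_{\ell,\ell}^\pm$ | (score of $b_\ell$) $\pm\,(c_\ell-c_0)-r_\ell$ |

The optimizer receives $1$ at the pairs $(a_\ell,b_\ell)$ for $0\le\ell\le k$, and $0$ elsewhere.

**Theorem 5.1.** *The $(2k+3)\times(5k+2)$ game $G_k$ has no weakly dominated learner action, and its value is $V=1$. For every integer $y\ge2$ and every $T\le10k^2y\,U_k(y)$, every optimizer, even an adaptive one, has expected reward at most*
$$\Big(1-\frac1{20k^2y}\Big)T+\frac12$$
*against every leader-respecting learner. In particular,*
$$T^*\Big(\frac1{40k^2y}\Big)>U_k(y).$$
*For fixed $k$ and all large $y$, every plan from $0$ of length $1$ with payoff at least $1-1/(400k^2y)$ has at least $U_k(y-2)$ phases.*

*Proof sketch.* The actions $g_\ell$ earn nothing, so the counts $r_\ell$ must end small. Being paid for $a_0$ requires $|c_\ell-c_0|\le r_\ell$, so $a_\ell$ must recur every $O(r_\ell)$ plays of $a_0$. Being paid for $a_\ell$ requires $p\ge r_{\ell-1}$, and being paid for $a_0$ afterwards requires $r_0\ge2p$.

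Now read the play backwards. Level $1$ halves $r_0$ every $O(r_1)$ steps. Level $2$ forces $r_1$ below the reduced value of $r_0$ every $O(r_2)$ steps, which speeds up level $1$. Each further level iterates the one below it. Since $r_1$ must remain a positive integer, the horizon is Ackermannian. Appendix B gives the full proof, including the treatment of unpaid rounds. ∎

**Remarks.** The example in the abstract is $k=4$, $y=3$, since $U_4(3)=U_2(65536)$.

The same construction can hide all gains from dynamic play. Let $\varepsilon=1/(60k^2)$, subtract $1-\varepsilon$ from $A$, and add an idle optimizer action with zero payoffs for both players. The new game has $V=\varepsilon$. Its Stackelberg value is $0$, because (3) and (4) in Appendix B show that a fixed mixed strategy is paid on at most half of its non-idle mass. Applying Lemma B.2 to the non-idle rounds bounds the expected *total* reward against a leader-respecting learner by $1/2$ for all $T\le U_k(3)$.

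Conjecture 10 of Deng et al. (2019) proposes that $V$ is attained by at most $n$ phases, or by repeating a possibly expanding loop of at most $n$ phases. For a fixed game, this would give $\varepsilon$-optimal plans with $O(1/\varepsilon)$ phases. The conjecture is posed under spanning, which $G_k$ does not satisfy. Theorem 5.1 shows that without spanning there is not even a primitive recursive bound.

## 6 Conclusion

The worst-case time needed to exploit a mean-based learner with $n$ actions lies at level $\Theta(n)$ of the Ackermann hierarchy, and so does the number of phases. For a fixed nondegenerate game, the horizon is polynomial in $1/\varepsilon$. Asymptotic claims about exploitability therefore need structural assumptions before they can be applied at realistic horizons.

The exact level, between about $n/5$ and $3n$, remains open. Our lower bound of level $k$ uses accuracy $O(1/k^2)$, and it would be interesting to know the answer at a fixed absolute accuracy.

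## A Omitted Proofs from Section 4

### A.1 Helper Lemmas

The first lemma confirms that $V$ is the right benchmark. It uses a perturbed leader (Kalai and Vempala, 2005).

**Lemma A.1.** *Some mean-based learner holds every optimizer to expected reward $VT+O(m\sqrt T)$.*

*Proof.* In round $t$, draw a fresh uniform $\xi\in[0,\sqrt T]^m$ and play the lowest-indexed leader at $x_{t-1}+\xi$. This learner is $(2m/\sqrt T)$-mean-based.

Fix an action sequence, and let $x(s)$ interpolate its counts linearly. For each $\xi$, the segment from $0$ to $\xi$ followed by the path $\xi+x(s)$ is a plan, with lowest-indexed leaders as responses. The payoff of its second part is therefore at most $VT+2m\sqrt T$.

For $s\in[t-1,t]$, the laws of $\xi+x(s)$ and $\xi+x_{t-1}$ are within $T^{-1/2}$ in total variation. So the conditional expected rewards of the rounds sum to at most $VT+(2m+2)\sqrt T$. This holds for every sequence, and hence for adaptive optimizers. ∎

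The next lemma turns a continuous path into an action sequence.

**Lemma A.2.** *Consider a nondecreasing piecewise linear path from $0$ of length $\Lambda\in[1/2,2]$. Suppose it has $N$ marked segments with displacements $z_l$, and that $j_l$ leads all other actions by at least $\mu>0$ along segment $l$. Let $\rho$ be the unmarked length, and put $X=\sum_l z_l^\top A\mathbf e_{j_l}-\rho$. If $T\ge16m/\mu$ and $\gamma<\mu/4$, then some action sequence earns at least*
$$\big(X-|\Lambda-1|-2n\gamma\big)T-8mN$$
*in expectation against every $\gamma$-mean-based learner.*

*Proof.* Rescale the path to length $T$ and parametrize it by length as $v(t)$. In round $t$, play an action maximizing the corresponding coordinate of $v(t)-x_{t-1}$. These coordinates sum to $1$, so the chosen one is positive. By induction, all coordinates of $v(t)-x_t$ are at least $-1$. They sum to zero, so $|v(t)-x_t|\le2m$.

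Consider the rounds with $[t-1,t]$ inside marked segment $l$. In each, $j_l$ leads by at least $\mu T/2-4m>\gamma T$, so it is played with probability at least $1-n\gamma$. The count vector of these rounds is within $4m+2$ of $Tz_l/\Lambda$.

At most $\rho T/\Lambda+2N$ rounds lie in no marked segment. The reward is thus at least $TX/\Lambda-2n\gamma T-(4m+4)N$. Finally, $|X|\le\Lambda$ gives $X/\Lambda\ge X-|\Lambda-1|$. ∎

The last helper lemma removes jumps.

**Lemma A.3.** *Let $\kappa=2H+1$ and $q\ge10$. Suppose a plan from $0$ of length $1$ has payoff at least $V-1/q$, and a rough plan from $0$ with $N$ phases has $\kappa$-error at most $1/q$ against it. Then*
$$T^*(10/q)\le32mnNq\kappa^N.$$
*Also, some plan from $0$ of length $1$ with at most $(n+1)N$ phases has payoff at least $V-5/q$.*

*Proof.* Let $\mu=\kappa^{-N}/q$. Play $z_1,\dots,z_N$ as marked segments, inserting a segment in direction $\alpha^{j_l}$ before $z_l$. Let $\rho_l$ be the total length of the first $l$ insertions, and put
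$$w_l=d_1+\dots+d_l+2\rho_l+\mu.$$

Just before insertion $l$, the true score vector differs from $u_l$ by a vector of spread at most $w_{l-1}+d_l-\mu$. Give this insertion length $H(w_{l-1}+d_l)$. By (H1), $j_l$ then leads by at least $\mu$ throughout $z_l$. Moreover $w_l=\kappa(w_{l-1}+d_l)$, so
$$2\rho_N\le w_N=\kappa^N\mu+\sum_l\kappa^{N-l+1}d_l\le2/q.$$

In the notation of Lemma A.2, we have $X\ge V-3/q$ and $|\Lambda-1|\le2/q$. If $T$ and $1/\gamma$ are at least $32mnNq\kappa^N$, that lemma gives reward at least $(V-7/q)T$. For the last claim, split each insertion into at most $n$ phases and rescale. ∎

### A.2 Proof of the Simulation Lemma

We use induction on $k$. If $k=1$, all phases merge into one, so $N_1(q)=1$. Let $k\ge2$, normalize $L=1$, and let $\Pi$ be the given profile. Set
$$Q=12q,\qquad R=mnQ^2,\qquad E=Q(R+1),$$
and define
$$\Phi(0)=0,\qquad\Phi(D+1)=\Phi(D)+N_{k-1}\big(Q\kappa^{\Phi(D)}\big),\tag{1}$$
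$$D_0=1,\qquad M_e=8HQ\kappa^{\Phi(D_e)},\qquad D_{e+1}=D_e+M_e+1.\tag{2}$$
We show that $N_k(q)=\Phi(D_{E+1})$ works.

**Step 1: Simple plans.** Call a $J$-plan from $v\ge0$ *simple* if it is a single phase, or if its length $\lambda$ satisfies $0<\lambda\le\operatorname{sp}(\sigma_J(v))/4$. We claim that for every $q'\ge1$, a simple plan has a rough $J$-plan with at most $N_{k-1}(q')$ phases and error at most $\lambda/q'$.

For a single phase this is immediate. Otherwise, let $j^+$ and $j^-$ maximize and minimize $\sigma_J(v)$. Their scores differ by at least $4\lambda$, so the plan never uses $j^-$. Apply the induction hypothesis with $J\setminus\{j^-\}$. The resulting rough plan has length at most $2\lambda$.

Add a constant to each $u_l$ in turn so that every vector $u_l-u'_{l-1}$ has minimum entry $0$. Then append a coordinate for $j^-$ that starts at $\sigma_{j^-}(v)$ and never jumps. The $d_l$ are unchanged. The jumps can only help $j^+$ against $j^-$, and the displacements change their difference by at most $4\lambda$. So $j^-$ never overtakes $j^+$, and we have a rough $J$-plan.

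**Step 2: Lists of simple plans.** Consider a list of simple plans, each with its own nonnegative starting point. The *gap* before an item is $\operatorname{sp}(\sigma_J(v-v'))$, where $v$ is its start and $v'$ is the end of the preceding item, or $x$ for the first item. A gap followed by $D$ items has weight $\kappa^{\Phi(D)}$. The *defect* of the list is the sum of its weighted gaps plus the distance from its total profile to $\Pi$.

Suppose a list has at most $D_{E+1}$ items and defect at most $6/Q$. Its total length is then at most $2$. To each item, apply Step 1 with $q'=Q\kappa^{\Phi(D)}$, where $D$ is the number of later items, and concatenate the results. By (1), the last $D$ items use at most $\Phi(D)$ phases.

If an item is simulated with error $\eta$, the final score vector of its simulation is within spread $2\eta$ of the item's own final score vector. By the triangle inequality at the junctions, an item of length $\lambda$ adds at most $3\kappa^{\Phi(D)}\eta\le3\lambda/Q$ to the overall error. The total error is at most $6/Q+6/Q=1/q$.

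It remains to find such a list.

**Step 3: Cutting the plan.** Parametrize the given plan by length as $x(t)$. Starting from $t_1=0$, put $s_i=\operatorname{sp}(\sigma_J(x(t_i)))$. Let $t_{i+1}$ be the larger of $t_i+s_i/4$ and the first phase boundary after $t_i$, truncated at $1$.

This gives finitely many simple *pieces* $1,\dots,P$. Every piece $i<P$ has length at least $s_i/4$, so
$$\sum_{i<P}s_i\le4.$$
If $P\le D_{E+1}$, the pieces form a list of defect zero. So assume $P>D_{E+1}$.

The $Q$ index intervals $(P-D_{e+R+1},\,P-D_e]$, for $e=0,\,R+1,\dots,(Q-1)(R+1)$, are disjoint. Fix $e$ such that the pieces in its interval $W$ have total length at most $1/Q$. By averaging, choose
$$a\in[1,M_E]\ \text{ with }\ s_a\le\frac4{M_E},\qquad b\in(P-D_e-M_e,\,P-D_e]\ \text{ with }\ s_b\le\frac4{M_e}.$$
The index $a$ precedes $W$. Pieces $1,\dots,a-1$ form the *head*, and pieces $b,\dots,P$ form the *tail*.

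For each $r=1,\dots,R$, choose a residue class modulo $M_{e+r}$ whose indices in $(a,b]$ have $\sum s_i\le4/M_{e+r}$. Cut at $t_a$ and at the times $t_i$ of these indices. The stretches between consecutive cuts are the *$r$-blocks*. They have three properties.

- Each contains at most $M_{e+r}$ pieces.
- Their starting spreads sum to at most $8/M_{e+r}$, and their ending spreads sum to at most $4/M_{e+r}$.
- They cover pieces $a,\dots,b-1$, apart from some pieces in $W$. Indeed, the last cut has index greater than $b-M_{e+r}>P-D_{e+R+1}$.

**Step 4: Sampling blocks.** Independently for each $r$, select an $r$-block with probability equal to its length, and select nothing with the remaining probability. Rescale the selected block, together with its starting point, to length $1/R$. Call the result sample $r$.

Form the list of pieces in the order
$$\text{head},\ \text{sample }R,\ \dots,\ \text{sample }1,\ \text{tail}.$$
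Before each nonempty sample and before the tail, insert a *launch* from $0$ to $h$, where $h$ is given by (H2) for the starting point that follows. A segment from the origin is a single phase, and the gap after a launch is zero.

Nonzero gaps therefore occur only after the head and after samples, and each equals the spread at that endpoint. By (2), at most $D_{e+r}$ items follow sample $r$, at most $D_E$ follow the head, and there are at most $D_{E+1}$ in total.

The expected defect is bounded by six terms, each at most $1/Q$.

1. *Fluctuation of the samples.* Their profiles are independent and have norm at most $1/R$. Their sum has variance at most $1/R$ in Frobenius norm, so its expected $\ell_1$ deviation is at most $\sqrt{mn/R}=1/Q$.
2. *Bias of the samples.* The mean of that sum differs from the profile of pieces $a,\dots,b-1$ by at most the total length of the pieces in $W$.
3. *Launches of samples.* Their expected total length is at most $R^{-1}\sum_r8H/M_{e+r}$.
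4. *Launch of the tail.* Its length is at most $4H/M_e$.
5. *Gaps after samples.* Their expected weighted sum is at most $R^{-1}\sum_r4\kappa^{\Phi(D_{e+r})}/M_{e+r}$.
6. *Gap after the head.* Its weighted value is at most $4\kappa^{\Phi(D_E)}/M_E$.

Some outcome thus has defect at most $6/Q$, as required.

**Step 5: Counting phases.** If $\kappa=1$, then $N_k(q)=D_{E+1}N_{k-1}(12q)$ and $D_{E+1}=O(H^3q^4)$. This proves the polynomial bound.

For $\kappa=2H+1$, we use monotonicity and three consequences of the definition of $U_\ell$, where $U_\ell^{\circ i}$ is the $i$-fold iterate:
$$U_\ell(y)\ge2^y,\qquad U_\ell^{\circ i}(y)\le U_{\ell+1}(i+y),\qquad U_\ell(2^y)\le U_{\ell+1}(y)\ \text{ for }y\ge4.$$
Put $Y=100H$ and $\ell=3k-5$, so that $N_{k-1}(q')\le U_\ell(q'+Y)$ by induction.

Let $f_D=\Phi(D)+Q+Y$. Both $Q\kappa^{\Phi(D)}+Y$ and $8HQ\kappa^{\Phi(D)}$ are at most $f_D^{f_D}\le2^{2^{f_D}}$. Hence (1) gives $f_{D+1}\le U_\ell^{\circ4}(f_D)$, and so $f_D\le U_{\ell+1}(4D+Q+Y)$.

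Next let $F_e=4D_e+Q+Y$. Then $M_e\le U_{\ell+1}^{\circ3}(F_e)$, so (2) gives $F_{e+1}\le U_{\ell+1}^{\circ4}(F_e)$. Therefore
$$N_k(q)\le U_{\ell+1}(F_{E+1})\le U_{\ell+2}(4E+5+F_0)\le U_{\ell+2}(2^{q+Y})\le U_{3k-2}(q+Y).$$
The third inequality uses $4E+5+F_0\le14000(q+Y)^5$ and $Y\ge200$. ∎

### A.3 Proof of Theorem 4.1

Let $q=\lceil10/\varepsilon\rceil$, $y=q+100H$ and $\kappa=2H+1$. Take a plan of length $1$ with payoff at least $V-1/q$. Lemma 4.3 gives a rough plan with error at most $1/q$ and at most $N=U_{3n-2}(y)$ phases. By Lemma A.3, the horizon and the number of phases are both at most
$$32mnNq\kappa^N\le2^{2^N}\le U_{3n-2}^{\circ3}(y)\le U_{3n-1}(y+3)\le U_{3n}(y).\qquad∎$$

### A.4 Proof of Theorem 4.2

**Local control.** Call a pair $(S,J)$ *feasible* if some mixed strategy supported in $S$ has all of $J$ among its best responses. Consider the polyhedron
$$\{(\alpha,v):\ \alpha\ge0,\ \textstyle\sum_i\alpha_i=1,\ \sigma(\alpha)\le v\mathbf1\}.$$
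Nondegeneracy says that at most $m$ inequalities are tight at any vertex. They are therefore linearly independent (cf. von Stengel, 2002). Every nonempty face contains a vertex, so the tight inequalities are independent at every point.

For feasible $(S,J)$, it follows that there is a linear map $L_{S,J}:\mathbb R^n\to\mathbb R^m$ such that $L_{S,J}w$ is supported in $S$ and $\sigma(L_{S,J}w)-w$ is constant on $J$. We may choose it to vanish on constant vectors. Enlarge $H$ so that $|L_{S,J}w|\le H\operatorname{sp}(w)$ for every feasible pair.

By compactness of the simplex and finiteness of the set of pairs, we may also take $H$ so large that, for every mixed strategy $\alpha$, the following pair is feasible:
$$S(\alpha)=\{i:\alpha_i\ge1/H\},\qquad J(\alpha)=\{j:\sigma_j(\alpha)\ge\max\sigma(\alpha)-1/H\}.$$

**A rough plan with a margin.** Put $\delta=\varepsilon/20$ and $\eta=1/\lceil210H^3/\delta^3\rceil$. Apply Lemma 4.3, with $\kappa=1$ and $q=1/\eta$, to a plan of length $1$ with profile $\Pi$ and payoff at least $V-\delta$.

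Divide the time after $\delta$ into *windows* of length $\delta/(8H)$, and split the phases of the rough plan at the window boundaries. There are at most $16H/\delta+1$ windows, so the number of phases is $N=O_B(\eta^{-4(n-1)})$. Define
$$\mu=\eta/N,\qquad v_l=z_1+\dots+z_l,\qquad w_l=u_l-\sigma(v_{l-1})+\mu\mathbf e_{j_l},\qquad w_0=0.$$
For $v$ on the segment $[v_{l-1},v_l]$, coordinate $j_l$ of $\sigma(v)+w_l$ exceeds all others by at least $\mu$. Also,
$$\sum_l\operatorname{sp}(w_l-w_{l-1})\le\eta+2N\mu=3\eta.$$

**Shifting the phases.** Discard the phases before time $\delta$. If phase $l$ lies in a window starting at the point $\bar v$, let $(S,J)$ be the pair associated with $\bar v/|\bar v|$, and put $h_l=L_{S,J}w_l$. Then $|h_l|\le3H\eta\le\delta/(8H)$.

Actions outside $J$ trail by more than $\delta/H$ at $\bar v$. For $v\in[v_{l-1},v_l]$, they therefore trail by more than $\delta/(2H)$ at both $v$ and $v+h_l$. Since $\operatorname{sp}(w_l)\le3\eta<\delta/(2H)$, we have $j_l\in J$. By the choice of $h_l$, action $j_l$ leads all others by at least $\mu$ at $v+h_l$.

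**Restoring monotonicity.** Both $h_l$ and $h_{l+1}$ are supported on coordinates where $v_l$ is at least $\delta/H$. Hence
$$v_l+h_{l+1}\ge(1-\theta_l)(v_l+h_l),\qquad\text{where }\ \theta_l=2H|h_{l+1}-h_l|/\delta.$$
The same linear map is used throughout each window, so
$$\sum_l\theta_l\le\frac{2H}\delta\Big(3H\eta+6H\eta\Big(\frac{16H}\delta+1\Big)\Big)\le\delta.$$
Set $\lambda_N=1$ and $\lambda_l=(1-\theta_l)\lambda_{l+1}$, so that $\lambda_l\ge1-\delta$. Mark the segments from $\lambda_l(v_{l-1}+h_l)$ to $\lambda_l(v_l+h_l)$, and join them in order by line segments, starting from $0$. The resulting path is nondecreasing, and its marked segments have margin at least $\mu/2$.

Its length is within $\delta$ of $1$, and its marked profile is within $4\delta$ of $\Pi$. Its unmarked length is thus at most $5\delta$, and $X-|\Lambda-1|\ge V-11\delta$. Lemma A.2 now gives
$$T^*(\varepsilon)\le32mnN/\eta=O_B(\varepsilon^{-12n}).\qquad∎$$

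## B Omitted Proofs from Section 5

### B.1 Helper Lemmas

We ignore the normalization by $k+2$, which does not affect leaders. The successive score differences along $b_0,b_*,b_1,\dots,b_k$ are
$$2p-r_0,\quad p-r_0,\quad p-r_1,\quad\dots,\quad p-r_{k-1}.$$
Comparing an action with its neighbors in this sequence and with the actions $b^\pm$ gives
$$b_0\text{ leads}\ \Longrightarrow\ 2p\le r_0\ \text{ and }\ |c_\ell-c_0|\le r_\ell\ \text{ for all }\ell\ge1,\tag{3}$$
$$b_\ell\text{ leads}\ \Longrightarrow\ p\ge r_{\ell-1}\ \text{ and }\ |c_\ell-c_0|\le r_\ell\qquad(\ell\ge1).\tag{4}$$

Conversely, call a state *$\ell$-balanced* if $r_0\le\dots\le r_\ell$ and $|c_i-c_0|\le r_i$ for $1\le i\le\ell$. Call it *ready for $a_0$* if $2p\le r_0$, and *ready for $a_i$*, where $i\ge1$, if $r_{i-1}\le p\le r_i$. At a $k$-balanced state that is ready for $a_i$, the action $b_i$ is a leader.

**Lemma B.1.** *The game $G_k$ has no weakly dominated learner action, and $V=1$.*

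*Proof.* Take $0<r_0<\dots<r_k$, with all $c_i$ equal and large. A suitable $p$ then makes any one of $b_0,b_*,b_1,\dots,b_k$ the unique leader. Starting with $b_0$ or $b_\ell$ as unique leader, change $c_\ell$ until $\pm(c_\ell-c_0)>r_\ell$. This makes $b_{0,\ell}^\pm$ or $b_{\ell,\ell}^\pm$, respectively, the unique leader.

For the value, we prove the following statement by induction on $\ell$. For all $L,R>0$ there is $\delta_\ell(L,R)\in(0,R]$ such that, from any state with $c_0=\dots=c_\ell$ and $p,r_0,\dots,r_\ell\le\delta_\ell(L,R)$, some finite sequence of segments:

- uses only $a_0,\dots,a_\ell,g_0,\dots,g_\ell,g_*$;
- plays each of $a_0,\dots,a_\ell$ for total time $L$, and only at $\ell$-balanced states ready for that action;
- keeps $p,r_0,\dots,r_\ell\le R$.

For $\ell=0$, take $\delta_0=R/2$, raise $r_0$ to $R$, and play $a_0$ for time $L$.

For $\ell+1$, let $K=\lceil L/R\rceil$. Define $R_K=R$ and $R_{i-1}=\delta_\ell(L/K,R_i)$, and take $\delta_{\ell+1}=R_0$. First raise $r_{\ell+1}$ to $R$. Then, for $i=1,\dots,K$:

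1. run the sequence for level $\ell$ with parameters $(L/K,R_i)$;
2. raise each of $p,r_0,\dots,r_\ell$ to $R_i$;
3. play $a_{\ell+1}$ for time $L/K$.

Throughout these steps, $0\le c_0-c_{\ell+1}\le L/K\le r_{\ell+1}$ and $r_\ell\le r_{\ell+1}$. In step 3 we also have $c_0=\dots=c_\ell$ and $p=r_0=\dots=r_\ell$. This proves the statement.

Apply it with $\ell=k$ from the origin. We obtain a plan with payoff $(k+1)L$ and length at most $(k+1)L+(k+2)R$. Letting $R\to0$ gives $V=1$. ∎

Call round $t$ of an action sequence *good* if the optimizer plays some $a_\ell$ and $b_\ell$ is a leader at $x_{t-1}$. Call it *bad* otherwise.

**Lemma B.2.** *Let $y\ge2$ be an integer and $T\le10k^2y\,U_k(y)$. If a sequence of $T$ actions has $\beta$ bad rounds, then $T\le10k^2y(\beta+1)$.*

*Proof.* The claim is immediate if $\beta+1\ge U_k(y)$, so assume $\beta+1<U_k(y)$. Every play of $g_\ell$ is bad, so $r_\ell\le\beta$ throughout.

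**Step 1: Reduction to plays of $a_0$.** Let $S$ be the number of good plays of $a_0$. At a good play of $a_\ell$ with $\ell\ge1$, (4) gives $c_\ell\le c_0+r_\ell\le S+\beta$. So each such action has at most $S+\beta+1$ good plays, and
$$T\le(k+1)(S+\beta+1).\tag{5}$$

**Step 2: Removing the effect of bad rounds.** Number the good plays of $a_0$ as $1,\dots,S$. Let $\beta(i)$ be the number of bad rounds before the $i$th, and let $r_\ell(i)$ be the value of $r_\ell$ at that time.

Put $f(i)=i-2\beta(i)$, and call $i\ge2$ a *record* if $f(i)>f(i')$ for all $i'<i$. The integer sequence $f$ starts at most at $1$, increases by at most $1$ per step, and ends at least at $S-2\beta$. The number of records therefore satisfies
$$S'\ge S-2\beta-1.\tag{6}$$

Let $i$ be a record and $i'<i$. Fewer than $(i-i')/2$ bad rounds lie between these two plays. Suppose that $i-i'\ge4r_\ell(i)$ for some $\ell\ge1$. By (3) at both plays, the number of plays of $a_\ell$ between them is at least
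$$i-i'-2r_\ell(i)\ge(i-i')/2.$$
One of these is good, and at that time $p\ge r_{\ell-1}$ by (4). All counts are nondecreasing, and (3) holds at play $i$. Hence
$$i-i'\ge4r_\ell(i)\quad\Longrightarrow\quad r_{\ell-1}(i')\le r_0(i)/2.\tag{7}$$

We also have $r_1(i)\ge1$ at every record $i$. Otherwise, $c_1=c_0$ just before each of plays $i-1$ and $i$. No bad round lies between these plays, so there is a good play of $a_1$ between them at a state with $c_0-c_1=1$. This contradicts (4).

Now renumber the records as $1,\dots,S'$, which can only decrease the distances between their indices. For real $s\in(0,S']$, let $\rho_\ell(s)$ be the value of $r_\ell$ at record $\lceil s\rceil$. These functions are nondecreasing, and $\rho_1\ge1$.

If $\rho_1(s)\le R$, then $R\ge1$, so $\lceil s\rceil-\lceil s-5R\rceil>4R$. Thus (7) gives, for $\ell\ge1$ and $s>5R$,
$$\rho_1(s),\rho_\ell(s)\le R\quad\Longrightarrow\quad\rho_{\ell-1}(s-5R)\le\rho_0(s)/2.\tag{8}$$

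**Step 3: Ackermannian decay.** We claim that for $1\le\ell\le k$, integers $v\ge0$, and $s>5\ell vR$,
$$\max_{i\le\ell}\rho_i(s)\le R\quad\Longrightarrow\quad\max_{i<\ell}\rho_i(s-5\ell vR)\le\frac R{U_\ell(v)}.\tag{9}$$

For $\ell=1$, apply (8) a total of $v$ times.

Assume (9) for $\ell$. We prove it for $\ell+1$ by induction on $v$, the case $v=0$ being trivial. Let $u=U_{\ell+1}(v)$ and $s'=s-5(\ell+1)vR$. By the inner induction hypothesis, $\rho_0,\dots,\rho_\ell$ are at most $R/u$ at $s'$. Apply (9) for level $\ell$ at $s'$, with bound $R/u$ and integer $u$. This gives
$$\rho_0(s'-5\ell R)\le\frac R{u\,U_\ell(u)}\le\frac R{U_{\ell+1}(v+1)}.$$
At this point $\rho_1,\dots,\rho_{\ell+1}$ are all at most $R$. Applying (8) for each level $1,\dots,\ell+1$ shows that $\rho_0,\dots,\rho_\ell$ are at most $R/U_{\ell+1}(v+1)$ at $s'-5(\ell+1)R$. This proves (9).

**Step 4: Conclusion.** Take $R=\beta+1$. If $S'>5kyR$, then (9) and $k\ge2$ give
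$$1\le\rho_1(S'-5kyR)\le\frac{\beta+1}{U_k(y)}<1,$$
a contradiction. So $S'\le5ky(\beta+1)$. By (5) and (6),
$$T\le(k+1)(5ky+3)(\beta+1)\le10k^2y(\beta+1).\qquad∎$$

### B.2 Proof of Theorem 5.1

Lemma B.1 gives the first assertion.

Against a leader-respecting learner, the conditional expected reward is at most $1$ in a good round and at most $1/2$ in a bad round. Lemma B.2 holds for every realized action sequence. The expected total reward is therefore at most
$$T-\frac{\mathbb E\beta}2\le\Big(1-\frac1{20k^2y}\Big)T+\frac12.$$

At $T=10k^2y\,U_k(y)>20k^2y$, this is less than $(1-1/(40k^2y))T$. Fictitious play is both leader-respecting and $0$-mean-based, so $T^*(1/(40k^2y))>T\ge U_k(y)$.

Finally, let $q=400k^2y$, and suppose a plan of length $1$ with $N$ phases has payoff at least $1-1/q$. It is a rough plan with error zero against itself, so Lemma A.3 gives
$$32mnNq(2H+1)^N\ge T^*(10/q)>U_k(y)\ge2^{U_k(y-1)}.$$
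Here $m$, $n$ and $H$ depend only on $k$. Taking logarithms gives $N\ge U_k(y-2)$ for all sufficiently large $y$. ∎
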